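# Do Locality and Coding Gains Multiply in Distributed Graph Analytics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicating a vertex in graph based MapReduce saves communication in two ways. A copy placed next to the neighbors of the vertex removes messages, and a copy used as side information lets the remaining messages be coded. For Erdős–Rényi graphs, Prakash et al. showed that the same $r$ copies deliver both gains in full. We ask whether this remains true when the graph has locality worth exploiting, and show that it does not.

For block models with equal, known communities and two edge probabilities $p>q$ of fixed ratio, arranged in a regular pattern, we determine the optimal computation-communication trade-off. The result is asymptotically exact, uniformly in $r$, as first the expected number of edges and then the number of servers $K$ grows. It has three regimes. For two communities and $r=K/2$, the optimal load is asymptotically $\sqrt{pq}/K$, where the known bounds were $q/K$ and $(p+q)/(2K)$.

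We then treat arbitrary graphs of maximum degree $\Delta$, with the computation load averaged over the servers and up to an additive $K^2 2^K\Delta$ intermediate values. Doubling the computation load always recovers the product of the two gains, and no smaller factor works for all graphs. Moreover, computation load $r<K$ improves on the best unreplicated allocation by a factor of at least $r(K-1)/(K-r)$, which is the gain of the complete graph.

## I. Introduction

Graph algorithms such as PageRank update each vertex from data held at its neighbors. When the graph is spread over $K$ servers, edges between servers become network traffic. Graph processing systems reduce this traffic through *locality*: they partition the graph carefully and replicate vertices where they are needed [3]. Prakash, Reisizadeh, Pedarsani and Avestimehr [1] proposed a second remedy, based on Coded Distributed Computing [2]. If every vertex is Mapped at $r$ servers, one coded packet can serve $r$ servers. For the Erdős–Rényi model with edge probability $p$, they proved that the optimal normalized load is

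$$L^*(r)\approx \frac1r\cdot p\Big(1-\frac rK\Big).$$

This formula is a product. The traffic that survives the local copies is $p(1-r/K)$, and coding divides it by $r$. However, in that model no server is a better home for a vertex than any other. On a clustered graph the two uses of a copy compete.

For example, take two equal communities with edge probability $p$ inside and $q<p$ across, and let $r=K/2$. Locality suggests giving each community half of the servers and Mapping it at all of them. Coding can then achieve very little, and the load is of order $q$. The scheme of [1] instead spreads the copies uniformly and has load $(p+q)/(2K)$. If the two gains multiplied, the load would be $q/K$. This leads to our question: *can the same copies provide both gains, and if not, what does it cost to have both?*

We first solve the problem for a family of block models in the limit of many servers (Theorem 1). In the example, the answer is $\sqrt{pq}/K$. Both bounds of [1] for the stochastic block model can therefore be loose by an arbitrarily large factor.

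We then find the worst-case cost over all graphs. Here the computation load is an average over servers, and we allow an additive term proportional to the maximum degree. Load $2r$ always achieves what load $r$ would achieve if the gains multiplied, and the factor $2$ is optimal (Theorem 2). Under the same conventions, no graph benefits less from replication than the complete graph (Theorem 3).

**Related Work.** The closest work is [1], whose Theorem 4 gives the best bounds for the stochastic block model that we know of. Coded computing has also been studied with unequal servers [6], with prescribed allocations [7], and with intermediate value sizes as a design parameter [8]. In those works every output depends on every file, so the question of locality does not arise.

We use several known tools.

- Our only information-theoretic input is an inequality of Yu et al. [4], found independently by Krishnan et al. [5]. Its restriction to a subset of servers is a form of the acyclic bound used in coded caching [11].
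- Product-form placement comes from decentralized caching [9]. Xu and Tao [6] use it for MapReduce, with a designated sender for each file. They identify the ratio that governs zero padding, which appears below as $c_1$ and $c_2$.
- Serving a bit in a smaller multicast group than its placement allows appears in [10].
- Section VI uses conditional Poisson sampling [12], extreme-point rounding as in [13], and Newton's inequalities [14].

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. For $f\in\mathbb R^K$, let $\langle f\rangle=\frac1K\sum_k f_k$. Products and quotients of vectors are coordinatewise. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $K$ fixed.

## II. Problem Setting

### A. Computation Model

We use the model of [1]. Let $G$ be an undirected graph on $[n]$, with loops allowed. Let $\mathcal N(j)$ be the neighborhood of $j$, and let $\Delta=\max_j|\mathcal N(j)|$. Mapping vertex $j$ produces a $T$-bit intermediate value $v_{i,j}$ for each $i\in\mathcal N(j)$. Reducing vertex $i$ requires all $v_{i,j}$ with $j\in\mathcal N(i)$. As in the converse of [1], the values are arbitrary, and each must be recovered individually.

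### B. Distributed Implementation

There are $K\ge2$ servers, and $K$ divides $n$. An *allocation* $A$ consists of a partition of $[n]$ into equal sets $\mathcal R_1,\dots,\mathcal R_K$ and of nonempty sets $S_1,\dots,S_n\subseteq[K]$. Server $k$ Reduces $\mathcal R_k$, and vertex $j$ is Mapped at the servers in $S_j$.

**Definition 1 (Computation Load).** For real $r\ge1$, let $\mathcal A(r)$ be the set of allocations with $\sum_j|S_j|\le rn$. Such an allocation is *balanced* if every server Maps exactly $rn/K$ vertices.

In the Shuffle phase, each server multicasts a function of the values it has Mapped. Every server must then decode the values that its Reducers lack.

**Definition 2 (Communication Load).** $L_A(G)$ is the infimum, over $T$ and over feasible Shuffles, of the number of transmitted bits divided by $n^2T$.

### C. Problem Formulation

For a fixed graph $G$ and a random graph $\mathcal G$, respectively, [1] defines

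$$L_G^*(r)=\min_{A\in\mathcal A(r)}L_A(G),\qquad L^*(r)=\min_{A\in\mathcal A(r)}\mathbb E\,L_A(\mathcal G).$$

Let $d_{jk}=|\mathcal N(j)\cap\mathcal R_k|$. The number of values of vertex $j$ that must cross the network is $u_j=\sum_{k\notin S_j}d_{jk}$.

**Definition 3 (Product Load).**

$$P_A(G)=\frac1{n^2}\sum_j\frac{u_j}{|S_j|},\qquad P_G^*(r)=\min_{A\in\mathcal A(r)}P_A(G).$$

This would be the load if every copy counted fully toward both gains. When all $|S_j|=r$, it is the uncoded load divided by $r$.

*Problem:* Determine the optimal load for graphs with locality, and compare it with the product load.

We rely on the following result.

**Lemma 1** ([4, Lemma 1], [5, Corollary 1]). Let nodes hold subsets of a collection of arbitrary bits, and let each node broadcast a function of its own bits. Suppose that $a_{s,d}$ bits are held by exactly $s$ nodes and demanded by exactly $d$ others. Meeting all demands requires at least $\sum_{s,d\ge1}a_{s,d}\frac{d}{s+d-1}$ transmitted bits.

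Each intermediate value is demanded by at most one server. Hence

$$L_A(G)\ge P_A(G).\tag{1}$$

Now fix $C\subseteq[K]$. Replace the servers outside $C$ by one node that holds every value, demands nothing, and sends all of their messages. Lemma 1 gives

$$L_A(G)\ge\frac1{n^2}\sum_j\frac{\sum_{k\in C\setminus S_j}d_{jk}}{|S_j\cap C|+1}.\tag{2}$$

## III. Main Results

**Regular Block Model.** The vertices form $m$ equal communities $\mathcal V_1,\dots,\mathcal V_m$, which are known to the designer. Let $H$ be a symmetric $m\times m$ binary matrix whose rows all sum to $\rho m$, where $0<\rho<1$. Let $0<q<p\le1$. Each pair $\{i,j\}$ with $i\in\mathcal V_a$ and $j\in\mathcal V_b$, including $i=j$, is independently an edge. The probability is $p$ if $H_{ab}=1$ and $q$ otherwise. The case $H=I_2$ is the model $\mathrm{SBM}(n/2,n/2,p,q)$ of [1].

Put $\bar\rho=1-\rho$ and

$$p_{\rm av}=\rho p+\bar\rho q,\qquad \sigma=\rho\sqrt p+\bar\rho\sqrt q,\qquad \mu_1=\frac{\sigma}{\sqrt p+\sqrt q},\qquad \mu_2=\frac{\sigma}{\sqrt p}.$$

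For $\mu\in(0,1)$, let $c>0$ be the unique solution of

$$\frac{\rho p}{p+c}+\frac{\bar\rho q}{q+c}=\mu.\tag{3}$$

Define $\Phi(\mu)$ and two auxiliary parameters $\alpha,\beta$ as follows.

| Regime | $\Phi(\mu)$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| I: $0<\mu\le\mu_1$ | $c$ | $p/(p+c)$ | $q/(q+c)$ |
| II: $\mu_1\le\mu\le\mu_2$ | $\sigma^2/\mu-p_{\rm av}$ | $\mu\sqrt p/\sigma$ | $\mu\sqrt q/\sigma$ |
| III: $\mu_2\le\mu<1$ | $\bar\rho q(1-\mu)/(\mu-\rho)$ | $1$ | $(\mu-\rho)/\bar\rho$ |

The rows agree at their common endpoints. In particular, $c=\sqrt{pq}$ at $\mu=\mu_1$.

**Theorem 1.** Fix $H$, the ratio $p/q>1$, and $\epsilon>0$, and let $q=\omega(1/n^2)$. For every sufficiently large multiple $K$ of $m$ and every $r\in[K-1]$, the regular block model satisfies

$$1-\epsilon\le\liminf_{n\to\infty}\frac{K\,L^*(r)}{\Phi(r/K)}\le\limsup_{n\to\infty}\frac{K\,L^*(r)}{\Phi(r/K)}\le1+\epsilon .$$

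The same holds if only balanced allocations are allowed.

*Remark 1.* The limiting trade-off depends on the pattern $H$ only through its density $\rho$. For $H=I_2$, we have $\mu_1=1/2$ and $\Phi(1/2)=\sqrt{pq}$. On the same scale, the bounds of [1, Theorem 4] are $q(1-\mu)/\mu$ and $p_{\rm av}(1-\mu)/\mu$.

*Remark 2.* For integer $r$ and $m\mid K$, the minimum expected product load is $\Pi(r/K)/K$, where

$$\Pi(\mu)=\max\{p_{\rm av}/\mu-p,\ q/\mu-q\}.$$

Appendix A proves this and shows that $\Phi(\mu)>\Pi(\mu)$ for every $\mu\in(0,1)$. With many servers, the gains therefore fail to multiply at every fixed ratio $r/K$.

The next two results hold for every graph. Write $\varepsilon_G=K^22^K\Delta/n^2$.

**Theorem 2.** For every graph $G$ and all real $r\ge1$ and $\kappa>1$,

$$L_G^*(\kappa r)\le\frac{P_G^*(r)}{\kappa-1}+\varepsilon_G.\tag{4}$$

For no $\kappa>1$ can $1/(\kappa-1)$ be replaced by a smaller constant independent of $G$, $K$ and $r$.

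*Remark 3.* With (1), this gives

$$L_G^*(2r)-\varepsilon_G\le P_G^*(r)\le L_G^*(r).$$

A purely combinatorial quantity thus determines the trade-off of every graph, up to $\varepsilon_G$ and a factor $2$ in computation load. That factor cannot be reduced.

**Theorem 3.** For every graph $G$ and every $r\in[K]$,

$$L_G^*(r)\le\frac{K-r}{r(K-1)}\,L_G^*(1)+\varepsilon_G .$$

For all $K$ and $r$, complete graphs show that the coefficient is the best possible.

*Remark 4.* Any partition into $K$ equal parts with $b$ cut edges gives $L_G^*(1)\le2b/n^2$. The whole gain found in [1] is therefore available on top of the best graph partition. For fixed $K$, the term $\varepsilon_G$ is negligible when the number of communicated values is much larger than $\Delta$. The allocations in Theorems 2 and 3 have equal Reduce sets but need not be balanced.

## IV. Proposed Scheme and Proof of Achievability of Theorem 1

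For $\mu\in(0,1)$, take $\alpha,\beta$ from the table and set

$$c_1=p\,\frac{1-\alpha}{\alpha},\qquad c_2=q\,\frac{1-\beta}{\beta}>0.$$

In every regime,

$$\rho\alpha+\bar\rho\beta=\mu,\qquad \frac{q}{p}\,\mu\le\beta\le\alpha\le1,\qquad c_1\le c_2,\qquad \Phi(\mu)=\rho c_1+\bar\rho c_2.\tag{5}$$

The identities follow by substitution. The lower bound on $\beta$ follows from $\beta/\alpha\ge q/p$ and $\alpha\ge\mu$. We have $c_1=c_2=c$ in Regime I and $c_1=0$ in Regime III. In Regime II,

$$c_2-c_1=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q-\sigma/\mu)\ge0.$$

The function $\Phi/q$ depends only on $\rho$ and $p/q$. It is positive, and it is Lipschitz on $[\delta,1)$ for each $\delta>0$. Also,

$$\lim_{\mu\to0}\mu\,\Phi(\mu)=p_{\rm av},\qquad\lim_{\mu\to1}\frac{\Phi(\mu)}{1-\mu}=q.\tag{6}$$

### A. Proposed Scheme

Let $m\mid K$ and $r\in[K-1]$, and let $\mu\in(0,1)$ satisfy $K\mu+e^{-K\mu}<r$.

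**Reduce Allocation.** Assign $K/m$ servers to each community and divide its Reducers equally among them. A server that Reduces part of $\mathcal V_b$ is *near* to community $a$ if $H_{ab}=1$, and *far* from it otherwise. Each community has $\rho K$ near servers. Each server is near to $\rho m$ communities.

**Subgraph Allocation.** Let $\nu_a$ be the law of a random subset of $[K]$ that contains each server near to $a$ with probability $\alpha$ and each far server with probability $\beta$, independently. Divide $\mathcal V_a$ into batches $\mathcal B_{a,S}$, for $S\subseteq[K]$, of sizes $\frac nm\nu_a(S)+O(1)$. Map $\mathcal B_{a,S}$ at the servers in $S$.

The batches with $S=\emptyset$ contain at most $ne^{-K\mu}+O(1)$ vertices in total. Map each of these once, spreading them evenly. Each server now Maps at most $n(\mu+e^{-K\mu}/K)+O(1)$ vertices, which is below $rn/K$ for large $n$. Add arbitrary copies to make the allocation balanced. The Shuffle will ignore these last copies.

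**Coded Shuffle.** Consider a value $v_{i,j}$ with $j\in\mathcal B_{a,S}$, $i\in\mathcal R_k$ and $k\notin S$. Independently of the other values, assign it to a multicast group $W\ni k$ as follows.

1. If $k$ is near to $a$, let $W=S\cup\{k\}$.
2. If $k$ is far from $a$, let $W=S\cup\{k\}$ with probability $c_1/c_2$. Otherwise *thin* $S$: keep all its far servers, and keep each near server independently with probability $\beta/\alpha$. Let $W$ be the thinned set together with $k$.

Let $\mathcal Z_W^k$ be the list of values for server $k$ assigned to $W$. Every server in $W\setminus\{k\}$ knows this list. Thinning discards side information, but it gives the leftover traffic of all communities the same distribution of groups, so that it can be coded jointly.

If $W=\{k\}$, each value in the list is sent uncoded by a server that has it. If $|W|\ge2$, we use the multicast of [1], [2]. Each list $\mathcal Z^k_W$ is cut into $|W|-1$ equal segments, one for each other member of $W$. Each member sends the XOR of its segments, padded with zeros. A receiver knows every segment in such a message except its own, so it can decode.

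In either case, the cost of group $W$, counted in intermediate values, is at most

$$\Big(1+\frac3{|W|+1}\Big)\max_{k\in W}|\mathcal Z_W^k|.\tag{7}$$

Here we used $w/(w-1)\le1+3/(w+1)$ for $w\ge2$.

### B. Proof of Achievability of Theorem 1

We show that the lists within a group have asymptotically equal lengths. Let $\nu_0$ be the law of a set that contains every server independently with probability $\beta$. For $k\in W$,

$$
\begin{aligned}
p\,\nu_a(W\setminus\{k\})&=c_1\nu_a(W)&&\text{if $k$ is near to $a$},\\
q\,\nu_a(W\setminus\{k\})&=c_2\nu_a(W)&&\text{if $k$ is far from $a$},\\
q\,\nu_0(W\setminus\{k\})&=c_2\nu_0(W).
\end{aligned}
$$

By the first two identities, each community $a$ contributes $\frac{n^2}{mK}c_1\nu_a(W)+O(np)$ unthinned values to $\mathcal Z_W^k$ in expectation.

Thinning turns $\nu_a$ into $\nu_0$ and does not affect the membership of a far server. By the third identity, each of the $\bar\rho m$ communities far from $k$ therefore contributes a further $\frac{n^2}{mK}(c_2-c_1)\nu_0(W)+O(np)$ values. Thus

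$$\mathbb E|\mathcal Z_W^k|=\frac{n^2}{K}\gamma(W)+O(np),\qquad \gamma=\frac{c_1}{m}\sum_{a=1}^m\nu_a+\bar\rho\,(c_2-c_1)\,\nu_0 .$$

The main term does not depend on $k\in W$. By (5), the measure $\gamma$ has total mass $\Phi(\mu)$.

The length $|\mathcal Z_W^k|$ is a sum, over unordered pairs of vertices, of independent variables in $\{0,1,2\}$. Its variance is at most twice its mean, and hence at most $2pn^2$. Consequently,

$$\mathbb E\max_{k\in W}|\mathcal Z_W^k|\le\frac{n^2}{K}\gamma(W)+O(np+n\sqrt p)=\frac{n^2}{K}\gamma(W)+o(n^2q).$$

Under each of $\nu_0,\dots,\nu_m$, the size $|W|$ stochastically dominates a $\mathrm{Bin}(K,\beta)$ variable. So the mean of $1/(|W|+1)$ is at most $1/(\beta K)$. For each graph, $L_A(G)$ is at most the average load over the random choice of groups. Summing (7) over $W$ gives

$$\mathbb E\,L_A(\mathcal G)\le\frac{\Phi(\mu)}{K}\Big(1+\frac{3p}{q\mu K}\Big)+o(q).\tag{8}$$

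It remains to cover all $r$ uniformly. By (6), we can fix $\delta>0$ such that $p_{\rm av}/\mu\le(1+\epsilon)\Phi(\mu)$ for $\mu\le\delta$.

*Case $r>\delta K$.* Take $\mu=r/K-K^{-2}$, which satisfies $K\mu+e^{-K\mu}<r$ for large $K$. With constants independent of $K$ and $r$, we have $|\Phi(\mu)-\Phi(r/K)|=O(q/K^2)$. Since $r\le K-1$, (6) gives $\Phi(r/K)=\Omega(q/K)$. Hence (8) proves the upper bound for large $K$.

*Case $r\le\delta K$.* Use the uniform placement of [1], dividing each community equally among the $\binom Kr$ sets of $r$ servers. For divisibility, set aside $O(1)$ vertices, which are Mapped once, spread evenly, and served uncoded. Every list in a group of size $r+1$ has mean length $p_{\rm av}n^2/\big(K\binom Kr\big)+O(np)$. The same variance bound shows that the expected load is at most

$$\binom K{r+1}\frac{r+1}{r}\,\frac{p_{\rm av}}{K\binom Kr}+o(q)\le\frac{p_{\rm av}}r+o(q)\le(1+\epsilon)\frac{\Phi(r/K)}K+o(q).$$

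This completes the proof of achievability. ∎

## V. Converse for the Regular Block Model

By Remark 2, the bound (1) alone cannot prove Theorem 1. We also apply (2) to sets of servers with similar demands, and take a suitable mixture of the two bounds. Both reduce to functions of two variables $y,z>0$:

$$F_1(y,z)=\frac{\rho p(1-y)+\bar\rho q(1-z)}{\rho y+\bar\rho z},\qquad F_2(y,z)=\rho p\,\frac{1-y}{y}+\bar\rho q\,\frac{1-z}{z}.$$

The following lemma is proved in Section V-B.

**Lemma 2.** For each $\mu\in(0,1)$, there are $\theta\in[0,1]$ and $\lambda>0$ such that, for all $(y,z)\in(0,1]^2$,

$$\theta F_1(y,z)+(1-\theta)F_2(y,z)+\lambda(\rho y+\bar\rho z-\mu)\ge\Phi(\mu).$$

### A. Proof of Converse for Theorem 1

**Proposition 1.** Let $\eta>0$ and $J=(1+\lfloor\log_{1+\eta}(p/q)\rfloor)^m$. If $r+J<K$, then every $A\in\mathcal A(r)$ satisfies

$$(1+\eta)\,K\,\mathbb E L_A(\mathcal G)\ge\Phi\Big(\frac{r+J}{K}\Big).$$

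*Proof.* Write $\Lambda$ for the left side. Let $x_{jk}$ be the fraction of vertices in $\mathcal R_k$ that are joined to $j$ with probability $p$. Then

$$\mathbb E\,d_{jk}=\frac nK\,w_{jk},\qquad w_{jk}=px_{jk}+q(1-x_{jk}),\qquad\langle x_j\rangle=\rho .$$

The vector $w_j$ depends only on the community of $j$. Put two servers in the same *cell* if they have the same value of $\lfloor\log_{1+\eta}(w_{jk}/q)\rfloor$ for every $j$. There are at most $J$ cells. Within a cell, $w_{jk}\le(1+\eta)w_{jk'}$.

For a server $k$ in a cell $C$, define

$$\xi_{jk}=\frac{|S_j\cap C|+1}{|C|+1}\in(0,1].$$

Then

$$|S_j\cap C|\le|C|\,\xi_{jk}\le|S_j\cap C|+1,\qquad\frac{1-\xi_{jk}}{\xi_{jk}}=\frac{|C\setminus S_j|}{|S_j\cap C|+1}.\tag{9}$$

Summing over cells gives $|S_j|\le K\langle\xi_j\rangle\le|S_j|+J$.

For each cell, (9) also gives

$$(1+\eta)\sum_{k\in C\setminus S_j}w_{jk}\ge|C\setminus S_j|\max_{k\in C}w_{jk}\ge\sum_{k\in C}w_{jk}(1-\xi_{jk}).$$

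Taking expectations in (1) therefore yields

$$\Lambda\ge\frac1n\sum_j\frac{\langle w_j(1-\xi_j)\rangle}{\langle\xi_j\rangle}.\tag{10}$$

Next, fix a server $k$ and take expectations in (2), with $C$ the cell of $k$. By (9), $\Lambda\ge\frac1n\sum_jw_{jk}(1-\xi_{jk})/\xi_{jk}$. Averaging over $k$ yields

$$\Lambda\ge\frac1n\sum_j\Big\langle w_j\,\frac{1-\xi_j}{\xi_j}\Big\rangle.\tag{11}$$

We now eliminate the Reduce allocation. Put

$$y_j=\frac{\langle x_j\xi_j\rangle}{\rho},\qquad z_j=\frac{\langle(1-x_j)\xi_j\rangle}{\bar\rho}.$$

These are weighted averages of the $\xi_{jk}$, so they lie in $(0,1]$. They satisfy $\rho y_j+\bar\rho z_j=\langle\xi_j\rangle$. The $j$th term of (10) equals $F_1(y_j,z_j)$. The $j$th term of (11) is at least $F_2(y_j,z_j)$, by Jensen's inequality for $(1-\xi)/\xi$ with the same two sets of weights.

Apply Lemma 2 with $\mu=(r+J)/K$. Adding $\theta$ times (10) to $1-\theta$ times (11) gives

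$$\Lambda\ge\Phi(\mu)+\lambda\Big(\mu-\frac1n\sum_j\langle\xi_j\rangle\Big)\ge\Phi(\mu).\qquad∎$$

To handle $r/K$ near $0$ or $1$, note that

$$\sum_{k\notin S_j}w_{jk}\ge\max\{Kp_{\rm av}-p|S_j|,\ q(K-|S_j|)\}.$$

By (1) and the convexity of $1/s$, every $A\in\mathcal A(r)$ satisfies

$$K\,\mathbb EL_A(\mathcal G)\ge K\,\mathbb EP_A(\mathcal G)\ge\Pi(r/K).\tag{12}$$

By (6), there is a $\delta>0$ such that $\Pi\ge(1-\epsilon)\Phi$ outside $[\delta,1-\delta]$. There, (12) proves the converse. For $r/K\in[\delta,1-\delta]$, use Proposition 1 with $\eta=\epsilon/2$. Since $J$ does not depend on $K$, the ratio $\Phi((r+J)/K)/\Phi(r/K)$ tends to $1$ uniformly as $K\to\infty$. This proves Theorem 1. ∎

### B. Proof of Lemma 2

Let $\Psi(y,z)$ be the left side of the claimed inequality. We choose $\theta$ and $\lambda$ so that $\Psi$ is minimized at $(\alpha,\beta)$.

*Regimes II and III.* Take $\theta=0$ and $\lambda=q/\beta^2$. The function $q/z+\lambda z$ is minimized at $z=\beta$. On $(0,1]$, the function $p/y+\lambda y$ is minimized at $\min\{1,\beta\sqrt{p/q}\}=\alpha$. Hence $\Psi\ge F_2(\alpha,\beta)=\Phi(\mu)$.

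*Regime I.* Here $F_1(\alpha,\beta)=F_2(\alpha,\beta)=c=\Phi(\mu)$. Since $c$ decreases with $\mu$, we have $c\ge\sqrt{pq}$. Define

$$\ell(w)=\theta\,\frac{w+c}{\mu}+(1-\theta)\,\frac{(w+c)^2}{w}.$$

Differentiation at $(\alpha,\beta)$ gives $\partial_y\Psi=\rho(\lambda-\ell(p))$ and $\partial_z\Psi=\bar\rho(\lambda-\ell(q))$. Moreover,

$$\ell(p)-\ell(q)=(p-q)\Big[\frac\theta\mu-(1-\theta)\Big(\frac{c^2}{pq}-1\Big)\Big].$$

Because $c^2\ge pq$, some $\theta\in[0,1)$ makes the bracket vanish. With this $\theta$ and $\lambda=\ell(p)>0$, the point $(\alpha,\beta)$ is stationary.

To see that it is a global minimum, write $(y,z)=e^\tau(u,v)$, where $u,v>0$ and $\rho u+\bar\rho v=1$. This parametrizes $(0,\infty)^2$ smoothly by a convex set. In these coordinates, $\rho y+\bar\rho z=e^\tau$ and

$$F_1=p_{\rm av}e^{-\tau}-\rho pu-\bar\rho qv,\qquad F_2=\rho p\,e^{-\tau-\log u}+\bar\rho q\,e^{-\tau-\log v}-p_{\rm av}.$$

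All three functions are convex, so $\Psi$ is convex in these coordinates. Its stationary point is thus a global minimum, with value $\Phi(\mu)$. ∎

## VI. Achievability for Arbitrary Graphs

We keep the copies of a given allocation and add further copies for coding. The key point is that $t$ additional copies give a coding gain of at least $t+1$, however uneven the traffic is, up to the additive term $\varepsilon_G$.

**Lemma 3.** Let $A$ be an allocation for $G$, and let $t_1,\dots,t_n\ge0$ be integers. By adding at most $t_j$ copies of each vertex $j$, one can obtain an allocation $A'$ with

$$L_{A'}(G)\le\frac1{n^2}\sum_j\frac{u_j}{t_j+1}\Big(1-\frac{t_j}{K-1}\Big)_++\varepsilon_G,$$

where $u_j$ is computed for $A$.

*Proof.* Choose a sender $h_j\in S_j$ for each $j$. Let $b_{jk}=d_{jk}$ for $k\notin S_j$, and $b_{jk}=0$ otherwise. If the vector $b_j$ has at most $t_j$ nonzero entries, Map $j$ at all the corresponding servers. Nothing then has to be sent for $j$. From now on, $j$ ranges over the $n'$ remaining vertices.

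*Fractional allocation.* Let $e_t$ denote the $t$th elementary symmetric polynomial, with $e_0=1$. Introduce a variable $x_{j,U}$ for each $t_j$-element subset $U$ of the support of $b_j$, and set $x_{j,U}=0$ for all other $U$. For $h\in[K]$ and $k\in W\subseteq[K]$, define

$$z_{h,k,W}(x)=\sum_{j:\,h_j=h}b_{jk}\,x_{j,W\setminus\{k\}}.$$

Consider the point

$$x^0_{j,U}=\frac{\prod_{l\in U}b_{jl}}{e_{t_j}(b_j)}.$$

It satisfies $\sum_Ux^0_{j,U}=1$ for every $j$, and

$$z_{h,k,W}(x^0)=\sum_{j:\ h_j=h,\ t_j=|W|-1}\frac{\prod_{l\in W}b_{jl}}{e_{t_j}(b_j)}=:\zeta_{h,W}.$$

This quantity does not depend on $k\in W$.

*Rounding.* The conditions $x\ge0$, $\sum_Ux_{j,U}=1$ and $z_{h,k,W}(x)=\zeta_{h,W}$ define a nonempty polytope with at most $n'+K^22^K$ equality constraints. An extreme point has at most that many positive coordinates, and each $j$ has at least one. Hence all but at most $K^22^K$ vertices have a single set $U_j$ with $x_{j,U_j}=1$. Map each such $j$ additionally at $U_j$. Serve the exceptional vertices uncoded, at a total load of at most $\varepsilon_G$.

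*Shuffle.* Fix $h$ and $W$. For each $k\in W$, list the values that $k$ lacks from the nonexceptional vertices $j$ with $h_j=h$ and $U_j=W\setminus\{k\}$. This list has length at most $\zeta_{h,W}$. It is known to $h$ and to every server in $W\setminus\{k\}$. Server $h$ sends the zero-padded XOR of the lists, and each member of $W$ decodes its own. Counted in intermediate values, the total cost is at most

$$\sum_{h,W}\zeta_{h,W}=\sum_j\frac{e_{t_j+1}(b_j)}{e_{t_j}(b_j)}.$$

Newton's inequalities [14, Theorem 51] state that, for $N$ nonnegative numbers, the means $E_t=e_t/\binom Nt$ satisfy $E_{t-1}E_{t+1}\le E_t^2$ for $1\le t<N$. If $t<N$ and $e_t>0$, it follows that $E_{t+1}/E_t\le E_1$, that is,

$$\frac{e_{t+1}}{e_t}\le\frac{e_1}{t+1}\Big(1-\frac tN\Big).$$

Apply this to the $N=K-1$ entries of $b_j$ other than the zero entry at $h_j$. Since $e_1(b_j)=u_j$, the lemma follows. ∎

*Proof of Theorem 2.* Let $A$ attain $P_G^*(r)$, and take $t_j=\lfloor(\kappa-1)|S_j|\rfloor$. Then $A'\in\mathcal A(\kappa r)$ and $t_j+1\ge(\kappa-1)|S_j|$. Lemma 3 gives (4). Sharpness is proved in Appendix B. ∎

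*Proof of Theorem 3.* Let $A$ attain $L_G^*(1)$. Every $|S_j|$ equals $1$, so (1) gives $n^{-2}\sum_ju_j\le L_G^*(1)$. Apply Lemma 3 with $t_j=r-1$.

For the complete graph with loops, $u_j=n(1-|S_j|/K)$. By (1) and convexity, $L_G^*(r)\ge\frac1r(1-\frac rK)$. Also $L_G^*(1)=1-\frac1K$, and $\varepsilon_G\to0$ as $n\to\infty$. The coefficient is therefore optimal. ∎

## VII. Conclusion and Future Work

On graphs with community structure, the same copies cannot in general deliver both the full locality gain and the full coding gain. We determined the optimal compromise for regular block models with many servers. For arbitrary graphs, up to the additive term $\varepsilon_G$, the worst-case price of having both gains is exactly a factor $2$ in average computation load.

Theorem 1 does not give the exact load for small $K$, for unequal communities, or for more than two edge probabilities. It also remains open how Theorems 2 and 3 change when every server must Map the same number of vertices. Finally, our schemes can use exponentially many multicast groups in $K$, and reducing this number would matter in practice.

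## Appendix A. Product Load of the Regular Block Model

Let $m\mid K$ and $r\in[K-1]$, and use the Reduce allocation of Section IV-A. Map each vertex at $r$ servers, using its near servers first. Then

$$\sum_{k\notin S_j}w_{jk}=\begin{cases}Kp_{\rm av}-pr,& r\le\rho K,\\ q(K-r),& r\ge\rho K.\end{cases}$$

So the second inequality of (12) holds with equality, and the minimum expected product load is $\Pi(r/K)/K$.

We now show that $\Phi>\Pi$. Both $\Phi(\mu)$ and $F_1(\alpha,\beta)$ are weighted averages of $c_1\le c_2$. The weights on $c_1$ are $\rho$ and $\rho\alpha/\mu\ge\rho$, respectively. Hence $\Phi(\mu)\ge F_1(\alpha,\beta)$, with strict inequality when $\alpha=1$. Furthermore,

$$\mu F_1(\alpha,\beta)=p_{\rm av}-p\mu+\bar\rho(p-q)\beta=q(1-\mu)+\rho(p-q)(1-\alpha).$$

Since $\beta>0$, this gives $F_1(\alpha,\beta)\ge\Pi(\mu)$, with strict inequality when $\alpha<1$. In both cases $\Phi(\mu)>\Pi(\mu)$. ∎

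## Appendix B. Sharpness of Theorem 2

Fix $\kappa>1$ and an integer $m>\kappa$. Take $H=I_m$, so that $\rho=1/m$. Let $p=1$, and let $q>0$ be a constant so small that $\mu_2=\rho+\bar\rho\sqrt q<\kappa\rho$. Let $m\mid K$ and $r=\rho K$.

Allocations in Theorem 2 may depend on the graph, so we first transfer Proposition 1 to a single realization. For $X,Y\subseteq[n]$, let

$$N(X,Y)=\sum_{j\in X}|\mathcal N(j)\cap Y|.$$

This is a sum of at most $n^2$ independent variables in $[0,2]$. By Hoeffding's inequality, it deviates from its mean by more than $2n^{3/2}$ with probability at most $2e^{-2n}$. There are $4^n$ pairs $(X,Y)$. For large $n$, some realization $G$ therefore has all these deviations at most $2n^{3/2}$.

For any allocation, the right sides of (1) and (2) are linear combinations of at most $K2^K$ counts $N(\{j:S_j=S\},\mathcal R_k)$, with coefficients in $[0,n^{-2}]$. For this $G$, they are within $O(n^{-1/2})$ of their means, simultaneously for all allocations. The proof of Proposition 1 uses only those means. Thus, for any $\eta>0$ and large $K$,

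$$(1+\eta)\,K\,L_G^*(\kappa r)\ge\Phi(\kappa\rho+J/K)-o(1).$$

The allocation in Appendix A gives

$$K\,P_G^*(r)\le\Pi(\rho)+o(1)=\frac{q\bar\rho}{\rho}+o(1).$$

Also, $\varepsilon_G=O(1/n)$.

Suppose that (4) always held with a constant $B$ in place of $1/(\kappa-1)$. Let $n\to\infty$, then $K\to\infty$, and then $\eta\to0$. Since $\kappa\rho$ lies in Regime III,

$$B\ge\frac{\Phi(\kappa\rho)}{q\bar\rho/\rho}=\frac{1-\kappa/m}{\kappa-1}.$$

Letting $m\to\infty$ gives $B\ge1/(\kappa-1)$. ∎
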